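# Optimal Membership Inference Bounds for Sampled Gaussian Mechanisms with Many Candidate Records

Claude

*Autonomous unpublished manuscript*

## Abstract

Mahloujifar, Sablayrolles, Cormode and Jha found the best advantage with which an adversary can decide whether one known record took part in an adaptive composition of Poisson-sampled Gaussian mechanisms. We extend their theorem to an adversary who must decide which of $M$ candidate records took part. The bound holds for any prior and any distribution of the record's participations, and it is attained for every noise level and number of steps. It needs nothing beyond clipping for addition, removal and replacement. For more candidates it needs a lower bound on the inner products of their gradients, such as nonnegativity.

For Poisson sampling we also remove this last condition. In long runs with fixed noise multiplier $\sigma$, our bounds strictly improve the reconstruction bound of Hayes et al., and they are tight up to a factor $\sqrt{1+e^{-1/\sigma^2}}$ in the sampling rate. For large noise we determine the limit exactly. In that limit, with three or more equally likely candidates, adaptive queries leak strictly more than all non-adaptive ones.

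## 1 Introduction

A trained model can reveal which records it was trained on [Shokri et al., 2017]. The usual provable defense is DP-SGD [Abadi et al., 2016], an adaptive composition of sampled Gaussian mechanisms. For $T$ steps with sensitivity one, noise $\sigma$ and Poisson sampling rate $q$, Mahloujifar et al. [2022] proved that the membership inference advantage is at most

$$\mathbf{TV}\big(\mathcal N(0,\sigma),\ \mathcal N(B(q)^T,\sigma)\big),\tag{1}$$

where $B(q)^T$ is a vector of independent Bernoulli variables. Repeating one fixed query attains this bound.

Their adversary chooses between two hypotheses. An adversary who wants to identify one person among several [Lee and Clifton, 2012], infer an attribute, or reconstruct a record from a shortlist [Balle et al., 2022] chooses among many. The standard guarantees for these tasks reduce them to two-hypothesis tests, and that reduction can lose information even when each test is analyzed exactly. This leads to our question.

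*What is the optimal bound with many candidates, and does a fixed query still attain it?*

**Our contributions:**

- **An exact bound (Theorem 4).** Suppose the Gram matrix of the candidates' gradients is at most $K$ on the diagonal and at least $K$ elsewhere, for a positive semidefinite $K$. Then the fixed query with Gram matrix $K$ is the worst case, for every prior and participation law. This contains (1), solves the replacement game under correlated sampling, and gives the exact risk of nonnegative queries for every $M$.
- **Better bounds for all clipped gradients (Theorems 6 and 7).** We bound the risk, at finite $T$, by an experiment with $M$ independent Poisson processes. We also give nearly matching bounds for long runs. In one example the best success probability is $0.636$ to three decimals, while the bound of Hayes et al. [2023] is $0.715$.
- **The exact value of adaptivity (Theorem 8).** Let $\sigma\to\infty$ with $\mu=q\sqrt T/\sigma$ fixed. For a uniform prior, the best success probability tends to $\Phi(\Phi^{-1}(1/M)+\mu)$. This was known as an upper bound. We attain it with adaptive queries in two dimensions, and prove that non-adaptive queries cannot approach it when $M\ge3$.

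## 2 Background

### 2.1 Total variation and Gaussian comparison

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. We write $\varphi_\sigma$ for the centered isotropic Gaussian density with standard deviation $\sigma$, in any dimension. For a random vector $b$, $\mathcal N(b,\sigma)$ is the law of $b$ plus independent noise of this kind. Pinsker's inequality states that $\mathbf{TV}(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)/2}$.

**Slepian's inequality** [Slepian, 1962]. Let $X,Y$ be centered Gaussian vectors with $\mathbb EX_i^2=\mathbb EY_i^2$ and $\mathbb EX_iX_j\ge\mathbb EY_iY_j$ for all $i,j$. For all thresholds $c_i\in[-\infty,\infty]$,

$$\Pr[X_i\le c_i\text{ for all }i]\ge\Pr[Y_i\le c_i\text{ for all }i].$$

### 2.2 Bounds for two hypotheses

The pair in (1) controls the whole trade-off between false and true positives [Dong et al., 2022, Zhu et al., 2022]. For addition and removal, Choquette-Choo et al. [2024, 2025] allow correlated participations, and Feldman and Shenfeld [2025] study random allocation.

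Mahloujifar et al. [2022] ask for the tight bound under replacement. For Poisson sampling the answer follows from Koskela et al. [2020] and Schuchardt et al. [2024]. The latter paper also finds the worst pair of Gaussian mixtures for a single step. We do not claim these cases as new.

### 2.3 Bounds for many hypotheses

The closest result is due to Hayes et al. [2023]. Let $\mathrm{ROC}(\alpha)$ be the largest true positive rate at false positive rate $\alpha$ for testing $\mathcal N(0,\sigma)$ against $\mathcal N(b,\sigma)$, where $b$ is the participation vector. For Poisson sampling and a prior $\pi$, they bound the probability of naming the right candidate by

$$\mathrm{ROC}(\pi_{\max}),\qquad \pi_{\max}=\max_i\pi_i.\tag{2}$$

They also give an attack that comes close to (2) in experiments. Kulynych et al. [2025] develop such bounds for general trade-off curves. Other approaches use Fano's inequality [Guo et al., 2023] or the most distinguishable pair of candidates [Cherubin et al., 2024].

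Without sampling, our game amounts to sending one of $M$ messages over a Gaussian channel, with adaptivity playing the role of feedback. Comparing signal sets through their correlations is classical [Balakrishnan, 1961, Slepian, 1962]. The analogue of (2) appears in Polyanskiy et al. [2011], and feedback is known to improve error exponents [Pinsker, 1968]. Theorem 8 concerns the success probability itself, at fixed $M$ and fixed energy. Its strategy is in the spirit of the volume balancing of Berlekamp [1964].

## 3 Membership inference with several candidates

### 3.1 Security game

Fix $M\ge2$ and a prior $\pi$ on $[M]$ with positive entries.

1. The adversary chooses a dataset $D$ and candidates $z_1,\dots,z_M$. A candidate may be empty, which represents absence.
2. The challenger draws $J\sim\pi$, runs the mechanisms on $D\cup\{z_J\}$, and publishes all $T$ outputs.
3. The adversary wins by naming $J$.

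The secret vector $b\in[0,\infty)^T$ records the participation of $z_J$ in each step. Its law $\beta$ is arbitrary, and Poisson sampling is the case $\beta=B(q)^T$ with $0<q\le1$. Step $t$ outputs

$$h_t+b_tg_{t,J}+\sigma Z_t,$$

where $Z_t$ is fresh standard Gaussian noise. Here $h_t$ is the query's value on the batch drawn from $D$, and $g_{t,i}$ is the contribution of $z_i$, which we call its gradient. Both may depend on earlier outputs and on auxiliary randomness $\omega$, which includes the sampling of $D$. We assume that $J$, $b$, $\omega$ and the noise are independent.

Revealing $\omega$ only helps the adversary, who can then subtract $h_t$. It therefore suffices to study transcripts

$$y_t=b_t\,g_{t,J}(y_1,\dots,y_{t-1})+\sigma Z_t.\tag{3}$$

We call the collection $g$ of measurable functions a *strategy*. Conversely, every strategy is realized by adaptive sum queries to which $D$ contributes zero. A strategy is *non-adaptive* if its functions are constant, and *clipped* if $\|g_{t,i}\|\le1$ always.

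Let $P_i$ be the law of the transcript when $J=i$, with density $p_i$. The best probability of winning is

$$S(g)=\int\max_i\pi_ip_i=\mathbb E_Q\max_i\pi_i\Lambda_i,\qquad \Lambda_i=\frac{dP_i}{dQ},\tag{4}$$

for any reference law $Q$ with a positive density. Unless stated otherwise, $Q$ is the pure-noise law $P_\varnothing$. For two equally likely candidates, the advantage is $2S(g)-1=\mathbf{TV}(P_1,P_2)$.

**Remark 1.** The independence assumption covers schemes that sample each record separately, such as random allocation. It does not cover shuffling or batches of fixed size.

### 3.2 Bounding success through a reference distribution

For every $\lambda>0$, (4) gives the bound of Lai and Robbins [1976]:

$$S(g)\le\lambda+\sum_i\mathbb E_Q(\pi_i\Lambda_i-\lambda)_+.\tag{5}$$

Two Gaussian quantities will appear repeatedly. For $\mu>0$ and independent standard normals $Z_i$, let $W_i=e^{\mu Z_i-\mu^2/2}$ and define

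$$\mathsf{Orth}(\pi,\mu)=\mathbb E\max_i\pi_iW_i,\qquad \mathsf{Ball}(\pi,\mu)=\min_{\lambda>0}\Big[\lambda+\sum_i\mathbb E(\pi_iW_i-\lambda)_+\Big].$$

Each expectation in the last sum increases strictly with $\mu$, and hence so does $\mathsf{Ball}$. At the minimizing $\lambda$, the probabilities $\alpha_i=\Pr[\pi_iW_i>\lambda]$ sum to one. Thus

$$\mathsf{Ball}(\pi,\mu)=\sum_i\pi_i\,\Phi\big(\Phi^{-1}(\alpha_i)+\mu\big)\le\Phi\big(\Phi^{-1}(\pi_{\max})+\mu\big).\tag{6}$$

The inequality follows from concavity of $\alpha\mapsto\Phi(\Phi^{-1}(\alpha)+\mu)$. It is an equality for the uniform prior.

Bounds (2) and (5) use only the marginal laws of the likelihood ratios. The next section uses their joint law.

## 4 Inference Bounds for Composition of Sampled Gaussian Mechanisms

**Definition 2.** Let $K$ be the Gram matrix of vectors $v_1,\dots,v_M$. Vectors $g_1,\dots,g_M$ are *$K$-admissible* if

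$$\|g_i\|^2\le K_{ii}\quad\text{for all }i,\qquad \langle g_i,g_j\rangle\ge K_{ij}\quad\text{for all }i\ne j.$$

A strategy is $K$-admissible if this holds at every step and history.

### 4.1 Warm up: A single step

**Lemma 3.** Let $g_1,\dots,g_M$ be $K$-admissible, and let $m_1,\dots,m_M$ be finite measures on $[0,\infty)$. Then

$$\int\max_i\Big[\int\varphi_\sigma(y-rg_i)\,m_i(dr)\Big]dy\le\int\max_i\Big[\int\varphi_\sigma(y-rv_i)\,m_i(dr)\Big]dy.$$

*Proof.* Append $M$ coordinates, and give $g_i$ the entry $(K_{ii}-\|g_i\|^2)^{1/2}$ in the $i$th of them and zero in the others. Inner products of distinct vectors are unchanged. The left side cannot decrease, because the integral of a maximum over the new coordinates is at least the maximum of the integrals. So assume $\|g_i\|^2=K_{ii}$.

Define the nondecreasing functions

$$f_i(x)=\int\exp\Big(\frac{rx}{\sigma}-\frac{r^2K_{ii}}{2\sigma^2}\Big)m_i(dr).$$

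The two sides equal $\mathbb E\max_if_i(X_i)$ and $\mathbb E\max_if_i(Y_i)$, where $X$ and $Y$ are centered Gaussian vectors with covariances $(\langle g_i,g_j\rangle)_{ij}$ and $K$. Each condition $f_i(x)\le u$ is a threshold condition on $x$. Slepian's inequality therefore gives

$$\Pr[\max_if_i(X_i)>u]\le\Pr[\max_if_i(Y_i)>u].$$

Integrate over $u>0$. ∎

### 4.2 The exact bound for adaptive composition

**Theorem 4 (Gaussian composition with many candidates).** For every $M,T,\sigma$, prior $\pi$ and participation law $\beta$, every $K$-admissible strategy satisfies

$$S(g)\le\int\max_i\ \pi_i\,\mathbb E_{b\sim\beta}\prod_{t=1}^T\varphi_\sigma(y_t-b_tv_i)\,dy.$$

The fixed query $g_{t,i}=v_i$ attains equality.

*Proof.* Following Mahloujifar et al. [2022], we replace the last adaptive step repeatedly. Let $g^{(k)}$ follow $g$ for $t\le k$ and use $v_1,\dots,v_M$ afterwards. It suffices to prove $S(g^{(k)})\le S(g^{(k-1)})$.

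Fix all outputs except $y_k$. Let $m_i$ be the image, under $b\mapsto b_k$, of the finite measure

$$\pi_i\prod_{t<k}\varphi_\sigma\big(y_t-b_tg_{t,i}(y_{<t})\big)\prod_{t>k}\varphi_\sigma(y_t-b_tv_i)\ \beta(db).$$

This measure does not involve $y_k$, because the later queries are fixed. Under $g^{(k)}$,

$$\pi_ip_i(y)=\int\varphi_\sigma\big(y_k-r\,g_{k,i}(y_{<k})\big)\,m_i(dr).$$

Under $g^{(k-1)}$ the same formula holds with $v_i$ in place of $g_{k,i}(y_{<k})$. Apply Lemma 3 to the integral over $y_k$, and then integrate over the other outputs. ∎

**Corollary 5.** The following bounds hold for every participation law and are attained.

(a) *Addition and removal.* With clipped gradients, the advantage is at most $\mathbf{TV}(\mathcal N(0,\sigma),\mathcal N(b,\sigma))$.

(b) *Replacement.* With clipped gradients, the advantage is at most $\mathbf{TV}(\mathcal N(-b,\sigma),\mathcal N(b,\sigma))$. If absence is a third hypothesis, the gradients $-1,1,0$ are the worst case for every prior.

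(c) *Many candidates.* Suppose the clipped gradients have nonnegative inner products. Then

$$S(g)\le\mathbb E\max_i\pi_iR_i,$$

where the $R_i$ are independent copies of $d\mathcal N(b,\sigma)/d\mathcal N(0,\sigma)$ under $\mathcal N(0,\sigma)$. If the prior is uniform and $\Pr[b\ne0]>0$, this value is

$$\int_0^1(M-1)(1-\alpha)^{M-2}\,\mathrm{ROC}(\alpha)\,d\alpha\ <\ \mathrm{ROC}(1/M).\tag{7}$$

*Proof.* For (a), take the scalars $v=(0,1)$. For (b), take $v=(-1,1)$ or $v=(-1,1,0)$. Admissibility follows from Cauchy–Schwarz. For (c), take orthonormal $v_i$. The likelihood ratios then depend on disjoint coordinates, so they are independent under $P_\varnothing$.

For (7), the likelihood ratio is a nonconstant analytic function of a Gaussian vector. Its law thus has no atoms, and $\mathrm{ROC}$ is strictly concave. The true candidate wins when its $p$-value is below the minimum $A$ of $M-1$ independent uniform variables. This has probability $\mathbb E\,\mathrm{ROC}(A)$, which is the forced-choice formula of Green and Swets [1966]. Since $\mathbb EA=1/M$, Jensen's inequality finishes the proof. ∎

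Part (a) with Poisson sampling is (1). Part (c) covers counting queries, histograms and logistic regression on distinct one-hot records. For such queries, (7) replaces (2) by the exact worst-case value at every finite $T$.

### 4.3 Arbitrary clipped gradients

From now on sampling is Poisson, and $S^*$ denotes the supremum of $S(g)$ over all clipped strategies in all dimensions. Clipping guarantees only $\langle g_i,g_j\rangle\ge-1$. Three unit vectors cannot be pairwise opposite, so no fixed query makes all these constraints tight. We build a substitute for such a query out of Poisson processes.

**Notation.** On the real line let

$$p_\pm(y)=(1-q)\varphi_\sigma(y)+q\varphi_\sigma(y\mp1),\qquad \ell=p_+/p_-,\qquad \Delta=\int_0^\infty(p_+-p_-).$$

Note that $\ell(y)>1$ exactly when $y>0$. For $i\in[M]$, let $\Pi_i$ be independent Poisson processes on $(0,\infty)$ with intensity $\tau p_-$. Put

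$$R_{\tau,i}=e^{-\tau\Delta}\prod_{y\in\Pi_i}\ell(y),\qquad U_\tau(w)=\mathbb E\max_iw_iR_{\tau,i}\quad(w\in[0,\infty)^M).$$

The variable $R_{\tau,i}$ has mean one. It is the likelihood ratio for raising the intensity of $\Pi_i$ to $\tau p_+$. We write $w\circ x$ for the coordinatewise product.

**Theorem 6 (Clipped gradients).** For all $M,T,q,\sigma,\pi$ and every $\tau>0$,

$$S^*-\pi_{\max}\le\frac{U_\tau(\pi)-\pi_{\max}}{\Pr[\mathrm{Poisson}(\tau)\ge T]}.$$

*Proof.* For $a\in[0,\infty)^M$, choose an index $j$ with $a_j=\max a$, and define

$$\Gamma(a)=\sum_{i\ne j}\int_{\mathbb R}(a_ip_+-a_jp_-)_+.$$

These integrands vanish on $y\le0$. Also $0\le\Gamma(a)\le\sum_ia_i$.

*One step of the mechanism.* Fix a history, and let $X_i$ be the likelihood ratio of the next output under candidate $i$ against pure noise. Since $\mathbb EX_j=1$,

$$\mathbb E\max_ia_iX_i\le a_j+\sum_{i\ne j}\mathbb E(a_iX_i-a_jX_j)_+\le\max a+\Gamma(a).\tag{8}$$

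The second inequality applies Lemma 3 to each pair $(i,j)$, with $v=(1,-1)$ and the identity $(x-x')_+=\max(x,x')-x'$.

*A short run of the Poisson experiment.* Expanding in the number of points shows that $U_\tau$ is smooth in $\tau$. As $h\to0$, only zero or one point contributes to first order. A point $y$ in $\Pi_i$ raises the maximum by $(a_i\ell(y)-a_j)_+$, because $\ell(y)\ge1$. Hence

$$U_h(a)=a_j-h\Delta a_j+h\sum_i\int_0^\infty(a_ip_+-a_jp_-)_++O\Big(h^2\sum_ia_i\Big).$$

The term $i=j$ cancels $-h\Delta a_j$, so the first-order coefficient is $\Gamma(a)$. Independent increments now give

$$\partial_\tau U_\tau(w)=\mathbb E\,\Gamma(w\circ R_\tau).$$

Applying (8) with $a=w\circ R_\tau$, independent of $X$, and averaging yields

$$\mathbb E\,U_\tau(w\circ X)\le U_\tau(w)+\partial_\tau U_\tau(w).\tag{9}$$

*Interpolation.* Fix a clipped strategy and extend it by zero gradients after step $T$. Let $\Lambda_k$ be the vector of likelihood ratios after $k$ steps, and set $F_k(t)=\mathbb E_\varnothing U_t(\pi\circ\Lambda_k)$. Conditioning on the history in (9) gives $F_{k+1}\le F_k+F_k'$. Both $F_k$ and $F_k'$ lie in $[0,1]$, so

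$$\Psi(t)=\sum_{k\ge0}\frac{e^{-t}t^k}{k!}F_k(\tau-t)$$

can be differentiated term by term:

$$\Psi'(t)=\sum_{k\ge0}\frac{e^{-t}t^k}{k!}\,(F_{k+1}-F_k-F_k')(\tau-t)\le0.$$

Thus $\Psi(\tau)\le\Psi(0)=U_\tau(\pi)$. Finally, $F_k(0)$ is the best success probability after $k$ steps. It is always at least $\pi_{\max}$, and it equals $S(g)$ for $k\ge T$. Therefore

$$\Psi(\tau)\ge\pi_{\max}+(S(g)-\pi_{\max})\Pr[\mathrm{Poisson}(\tau)\ge T].\qquad∎$$

The denominator is close to one once $\tau$ exceeds $T$ by a few multiples of $\sqrt T$. The next theorem measures the tightness of the bound in the usual scaling for long runs, and adds a second upper bound.

**Theorem 7 (Long runs with fixed noise).** Fix $M,\pi,\sigma$, and let $q\to0$ with $q^2T\to c\in(0,\infty)$. Put $s=1/\sigma^2$ and $\kappa_m=e^s-e^{-s/(m-1)}$. Then

$$\liminf S^*\ge\mathsf{Orth}\big(\pi,\sqrt{c\kappa_M}\big),$$

$$\limsup S^*\le\min\Big\{\mathsf{Orth}\big(\pi,\sqrt{c\kappa_2}\big),\ \mathsf{Ball}\big(\pi,\sqrt{c(1-1/M)\kappa_M}\big)\Big\}.$$

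The proof is in Appendix A. We note two consequences.

First, $\kappa_2/\kappa_M\le(e^s-e^{-s})/(e^s-1)=1+e^{-s}$. So the lower bound and the first upper bound agree up to a factor $\sqrt{1+e^{-s}}$ in $q$, for every $M$ and prior. This factor is below $1.17$ at $\sigma=1$ and below $1.01$ at $\sigma=1/2$.

Second, by the central limit theorem of Bu et al. [2020], the earlier bound (2) tends to

$$\Phi\big(\Phi^{-1}(\pi_{\max})+\sqrt{c(e^s-1)}\big).$$

Strict convexity gives $\frac1Me^s+(1-\frac1M)e^{-s/(M-1)}>1$, which is the same as $(1-1/M)\kappa_M<e^s-1$. By (6), our upper bound is strictly smaller for every $M$, $\pi$, $\sigma$ and $c$.

### 4.4 Large noise: The value of adaptivity

**Theorem 8 (Exact limit for large noise).** There is an absolute constant $C$ such that, for $\sigma\ge1$, $T\ge2$ and $\mu=q\sqrt T/\sigma$,

$$-\frac\mu\sigma-C\sqrt M\,e^{\mu^2/2}\,\frac{\ln T}{T^{1/8}}\ \le\ S^*-\mathsf{Ball}(\pi,\mu)\ \le\ \frac\mu\sigma.$$

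The lower bound is achieved in dimension two. In particular, $S^*\to\mathsf{Ball}(\pi,\mu)$ as $\sigma\to\infty$ with $M,\pi,\mu$ fixed. If the prior is uniform and $M\ge3$, non-adaptive strategies stay bounded away from this limit.

To attain (5), the optimal tests of the individual candidates against pure noise must partition the space of transcripts. The following lemma shows that adaptive queries can arrange this up to a vanishing error. It is proved in Appendix B.

**Lemma 9.** Let $\alpha_1,\dots,\alpha_M>0$ sum to one, let $T\ge2$, and let $y_1,\dots,y_T$ be independent standard Gaussians in $\mathbb R^2$. There are unit vectors $g_{t,i}(y_{<t})$ such that, with probability at least $1-C_0MT^{-1/4}\ln^2T$, exactly one of the events

$$A_i=\Big\{\sqrt T\,\Phi^{-1}(\alpha_i)+\sum_{t=1}^T\langle g_{t,i},y_t\rangle>0\Big\}$$

occurs. Here $C_0$ is an absolute constant.

*Proof of Theorem 8.* We first replace $b_t$ by its mean, an approximation also used by Räisä et al. [2024]. Let $\|u\|\le1$, and let $B,B'$ be independent Bernoulli$(q)$ variables. The $\chi^2$ divergence of $\mathcal N(Bu,\sigma)$ from $\mathcal N(qu,\sigma)$ is

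$$\mathbb E\exp\big((B-q)(B'-q)\|u\|^2/\sigma^2\big)-1\le q^2/\sigma^4,$$

since $e^x\le1+x+x^2$ for $|x|\le1$. As $\mathrm{KL}\le\chi^2$, the chain rule bounds the KL divergence of the full transcripts by $Tq^2/\sigma^4=\mu^2/\sigma^2$. By Pinsker's inequality, every success probability changes by at most $\mu/\sigma$. After rescaling, it remains to study

$$y_t=\frac{\mu}{\sqrt T}\,g_{t,J}(y_{<t})+Z_t.\tag{10}$$

*Upper bound.* Apply Theorem 4 to absence and candidate $i$, with weights proportional to $\lambda$ and $\pi_i$. It gives $\mathbb E_\varnothing(\pi_i\Lambda_i-\lambda)_+\le\mathbb E(\pi_iW_i-\lambda)_+$. By (5), success in (10) is at most $\mathsf{Ball}(\pi,\mu)$.

*Lower bound.* Use Lemma 9 with the $\alpha_i$ of (6), and guess $i$ when $A_i$ alone occurs. Under $P_i$, the variables $\langle g_{t,i},y_t\rangle$ are independent normals with mean $\mu/\sqrt T$ and variance one. So

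$$P_i(A_i)=\Phi(\Phi^{-1}(\alpha_i)+\mu).$$

Let $F$ be the event that the number of $A_j$ that occur is not one. Since $\mathbb E_\varnothing\Lambda_i^2=e^{\mu^2}$, Cauchy–Schwarz gives $P_i(F)\le e^{\mu^2/2}P_\varnothing(F)^{1/2}$. The success probability is at least $\sum_i\pi_i(P_i(A_i)-P_i(F))$, which proves the lower bound. The limit follows because $T\ge\mu^2\sigma^2$.

*Non-adaptive strategies.* For these, (10) is equivalent to one observation of $\mathcal N(u_J,1)$, with $u_i\in\mathbb R^M$ and $\|u_i\|\le\mu$. By compactness some choice of the $u_i$ is best. Suppose it attains $\mathsf{Ball}(\pi,\mu)$ for the uniform prior. The minimizer in the definition of $\mathsf{Ball}$ satisfies

$$M\lambda=\exp\big(\mu\,\Phi^{-1}(1-1/M)-\mu^2/2\big).$$

Equality in the upper bound forces $\|u_i\|=\mu$ for all $i$. Equality in (5) forces $\max_i\Lambda_i\ge M\lambda$ almost everywhere, and hence everywhere by continuity. But at the origin, $\Lambda_i=e^{-\mu^2/2}<M\lambda$ when $M\ge3$. This contradiction gives a positive gap that depends only on $M$ and $\mu$. ∎

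**Remark 10.** Without sampling, Mahloujifar et al. [2022] show that $T$ adaptive Gaussian mechanisms are no riskier than one Gaussian mechanism with $\sqrt T$ times the sensitivity. Theorem 8 with $q=1$ shows that this fails for three or more candidates.

### 4.5 Numerical computation

Corollary 5(c) and Theorem 6 both involve independent copies of one nonnegative variable. If $H$ is its distribution function, then

$$\mathbb E\max_i\pi_iR_i=\int_0^\infty\Big(1-\prod_iH(x/\pi_i)\Big)dx.$$

Under Poisson sampling, $\ln R_i$ is a sum of independent scalars in the first case and a shifted compound Poisson variable in the second. Only one-dimensional convolutions are needed, whatever the number of candidates.

For a uniform prior, $\mathsf{Orth}(\pi,\mu)=\int\varphi(z)\Phi(z+\mu)^{M-1}dz$. The table evaluates the long-run limits for $M=3$, $\sigma=1/2$ and $c=1/(e^4-1)$.

| Method | Success probability |
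|---|---|
| Upper bound (2) of Hayes et al. | 0.715 |
| Upper bound from the replacement trade-off curve | 0.673 |
| Upper bound of Theorem 7 | 0.636 |
| Lower bound of Theorem 7 | 0.636 |

The second row averages the replacement guarantee over all pairs of candidates, which gives $\Phi^{-1}(S)-\Phi^{-1}\big(\frac{1-S}{M-1}\big)\le\sqrt{2c\kappa_2}$.

## 5 Conclusion

A fixed query remains the exact worst case for any number of candidates, any prior and any participation law, provided the gradients are controlled by a Gram matrix. Under clipping alone, a fixed query is nearly the worst case in long runs with small noise. With large noise, adaptive queries do strictly better, and we have identified their limit.

We have not found the exact value for unrestricted clipped gradients when $M\ge3$ and the noise is fixed. Theorem 7 only brackets it. Also, the strategy of Theorem 8 uses the full freedom of adaptive composition, and we do not know whether natural training losses can imitate it.

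## A Proof of Theorem 7

Assume $q\le1/2$ and put $\rho=-1/(M-1)$. For unit vectors $g_i$, let $L_i(y)=\exp(s\langle g_i,y\rangle-s/2)$. Under pure noise,

$$\mathbb EL_i=1,\qquad \mathbb EL_iL_j=e^{s\langle g_i,g_j\rangle},\qquad \mathbb EL_i^3=e^{3s}.$$

**The lower bound.** At every step use the vertices of a regular simplex, so that $\langle g_i,g_j\rangle=\rho$ for $i\ne j$. Then $\Lambda_i=\prod_t(1+q(L_{t,i}-1))$.

For $x\ge-1/2$ we have $\ln(1+x)=x-x^2/2+O(|x|^3)$. The central limit theorem and the law of large numbers show that $(\ln\Lambda_i)_i$ converges to a Gaussian vector with covariance $\Sigma_{ij}=c(e^{s\langle g_i,g_j\rangle}-1)$ and means $-\Sigma_{ii}/2$. The moments $\mathbb E\Lambda_i^2=(1+q^2(e^s-1))^T$ are bounded, so the expectation in (4) converges as well.

Multiplying all the limiting likelihood ratios by one independent positive variable of mean one leaves this expectation unchanged. Choose a lognormal variable whose logarithm has variance $c(1-e^{s\rho})$. The covariance becomes $c\kappa_M$ times the identity. Hence the limit is $\mathsf{Orth}(\pi,\sqrt{c\kappa_M})$.

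**The first upper bound.** Take $\tau=T+T^{2/3}$ in Theorem 6, so that the denominator tends to one. Write $L_\pm$ for the likelihood ratios of the scalar gradients $\pm1$. For $y>0$ we have $p_-\le\varphi_\sigma$ and

$$0\le\ell-1=\frac{q(L_+-L_-)}{1-q+qL_-}\le2qL_+.$$

By dominated convergence and symmetry,

$$\tau\int_0^\infty(\ell-1)^2p_-\to\frac c2\,\mathbb E(L_+-L_-)^2=c\kappa_2,\qquad \tau\int_0^\infty(\ell-1)^3p_-\to0.$$

The characteristic function of $\ln R_{\tau,1}$ at $\theta$ therefore satisfies

$$\exp\Big(\tau\int_0^\infty\big(\ell^{\mathrm i\theta}-1-\mathrm i\theta(\ell-1)\big)p_-\Big)\to\exp\Big(-\frac{\theta^2+\mathrm i\theta}{2}\,c\kappa_2\Big).$$

So $\ln R_{\tau,1}$ converges to a normal with variance $c\kappa_2$ and mean $-c\kappa_2/2$. The moments $\mathbb ER_{\tau,1}^2=\exp\big(\tau\int_0^\infty(\ell-1)^2p_-\big)$ are bounded. It follows that $U_\tau(\pi)\to\mathsf{Orth}(\pi,\sqrt{c\kappa_2})$.

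**The second upper bound.** We apply (5) with a reference law that follows the strategy. Appending coordinates as in Lemma 3 only helps the adversary, so assume that all gradients have norm one.

At a given history, let $\bar L=\sum_iw_iL_i$ be the point of least $L^2$ norm in the convex hull of the $L_i$. Minimality gives $\mathbb EL_i\bar L\ge\mathbb E\bar L^2$, and so

$$\mathbb E(L_i-\bar L)^2\le e^s-\mathbb E\bar L^2.$$

We bound $\mathbb E\bar L^2$ by the tangent-line argument for the energy of a simplex (see Cohn and Kumar [2007]). Let $a_0+a_1x$ be the tangent to $e^{sx}$ at $x=\rho$. Then $a_1>0$ and $a_2:=e^s-a_0-a_1\ge0$, so

$$\mathbb E\bar L^2\ge a_0+a_1\Big\|\sum_iw_ig_i\Big\|^2+a_2\sum_iw_i^2\ge a_0+\frac{a_2}M=\frac{e^s}M+\Big(1-\frac1M\Big)e^{s\rho}.$$

Thus $\mathbb E(L_i-\bar L)^2\le(1-1/M)\kappa_M$ for every $i$.

Let $Q$ draw each output with density $(1-q+q\bar L)\varphi_\sigma$. For a fixed candidate $i$, we have $\Lambda_i=\prod_t(1+\xi_t)$, where at each step

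$$\xi_t=\frac{q(L_i-\bar L)}{1-q+q\bar L}.$$

Conditionally on the history, and uniformly over strategies,

$$\mathbb E_Q\xi_t=0,\qquad \mathbb E_Q\xi_t^2\le\eta:=\frac{q^2(1-1/M)\kappa_M}{1-q},\qquad \mathbb E_Q|\xi_t|^3=O(q^3).$$

We finish with Lindeberg's replacement method. Fix $\lambda,r_0>0$ and set

$$u(r,x)=\mathbb E\big(\lambda-xe^{\sqrt rZ-r/2}\big)_+.$$

Then $u_r=x^2u_{xx}/2\ge0$. As a function of $\ln x$, $u$ is a Gaussian convolution of a bounded function. So for $r\ge r_0$, the functions $u$, $xu_x$, $x^2u_{xx}$, $x^3u_{xxx}$ and $u_{rr}$ are uniformly bounded. Consequently, for all $\xi>-1$,

$$u(r,x(1+\xi))=u+xu_x\xi+\tfrac12x^2u_{xx}\xi^2+O(|\xi|^3).$$

This follows from Taylor's theorem when $|\xi|\le1/2$ and from boundedness otherwise. Taking conditional expectations gives

$$\mathbb E_Q\,u(r,x(1+\xi_t))\le u(r,x)+\eta\,u_r(r,x)+O(q^3)\le u(r+\eta,x)+O(q^3).$$

Iterating from the last step to the first,

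$$\mathbb E_Q(\lambda-\pi_i\Lambda_i)_+\le\mathbb E_Q\,u(r_0,\pi_i\Lambda_i)\le u(r_0+T\eta,\pi_i)+O(Tq^3).$$

Here $Tq^3\to0$ and $T\eta\to c(1-1/M)\kappa_M$. Adding $\pi_i-\lambda$ to both ends turns this into a bound on $\mathbb E_Q(\pi_i\Lambda_i-\lambda)_+$ by its lognormal counterpart. Insert it in (5), pass to the limit, let $r_0\to0$, and minimize over $\lambda$. ∎

## B Proof of Lemma 9

We track the conditional probabilities of the events $A_i$, and choose the gradients so that their first-order changes cancel.

**Closing a polygon.** For any $a_1,\dots,a_M\ge0$ there are planar unit vectors $u_i$ with

$$\Big\|\sum_ia_iu_i\Big\|=\Big(2\max_ia_i-\sum_ia_i\Big)_+.\tag{11}$$

If one $a_i$ is at least half the total, point its vector opposite to all the others. Otherwise, let $k$ be the first index whose partial sum exceeds half the total. The numbers $\sum_{i<k}a_i$, $a_k$ and $\sum_{i>k}a_i$ are each at most half the total, so they are the sides of a possibly degenerate triangle. Give each group the direction of its side, going around the triangle. This choice can be made measurably.

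**The Gaussian isoperimetric function.** Let $I(\alpha)=\varphi(\Phi^{-1}(\alpha))$. This function is concave, symmetric about $1/2$, and zero at $0$. Since $I(\alpha)/\alpha$ is the mean of a standard normal conditioned on an upper tail of mass $\alpha$, Jensen's inequality gives $e^{\theta I(\alpha)/\alpha}\le e^{\theta^2/2}/\alpha$. Optimizing over $\theta$ yields

$$I(\alpha)\le\alpha\sqrt{2\ln(1/\alpha)}.\tag{12}$$

Extend $I$ to the real line as $I(\mathrm{dist}(x,\mathbb Z))$. The extension is even and $1$-periodic. It is also subadditive, because $I$ is increasing and concave on $[0,1/2]$ and vanishes at zero.

**The strategy.** Define

$$X_{t,i}=\sqrt T\,\Phi^{-1}(\alpha_i)+\sum_{k\le t}\langle g_{k,i},y_k\rangle,\qquad \alpha_{t,i}=\Phi\Big(\frac{X_{t,i}}{\sqrt{T-t}}\Big),\qquad N_t=\sum_i\alpha_{t,i}-1,$$

with $\alpha_{T,i}=\mathbf 1_{A_i}$. Choose the vectors $g_{t+1,i}$ by applying (11) to $a_i=I(\alpha_{t,i})$.

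For each $i$, the increments of $X_{t,i}$ are standard normals independent of the past. Hence $\alpha_{t,i}=\Pr[A_i\mid y_{\le t}]$, and $N_t$ is a martingale with $N_0=0$. The value $N_T$ is an integer, and it is zero exactly when one event occurs. It therefore suffices to bound $\mathbb E|N_T|$.

Since $\alpha_{t,j}=1+N_t-\sum_{i\ne j}\alpha_{t,i}$, subadditivity gives $I(\alpha_{t,j})\le I(N_t)+\sum_{i\ne j}I(\alpha_{t,i})$ for every $j$. By (11),

$$\Big\|\sum_iI(\alpha_{t,i})\,g_{t+1,i}\Big\|\le I(N_t).\tag{13}$$

**One step.** Condition on $y_{\le t}$. Put $\delta=1/(T-t)$ and $\zeta_i=\langle g_{t+1,i},y_{t+1}\rangle$. With an independent standard normal $Z$,

$$\alpha_{t+1,i}=\mathbb E\big[f_i(\sqrt\delta\,\zeta_i+\sqrt{1-\delta}\,Z)\ \big|\ \zeta_i\big],\qquad f_i(x)=\mathbf 1\{x>-\Phi^{-1}(\alpha_{t,i})\}.$$

This averaging multiplies the degree-$k$ Hermite component of $f_i$ by $\delta^{k/2}$. The coefficients of degrees zero and one are $\alpha_{t,i}$ and $I(\alpha_{t,i})$, and $\|f_i\|_2^2=\alpha_{t,i}$. Therefore

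$$\alpha_{t+1,i}=\alpha_{t,i}+\sqrt\delta\,I(\alpha_{t,i})\,\zeta_i+V_i,\qquad \mathbb E[V_i^2\mid y_{\le t}]\le\delta^2\alpha_{t,i}.$$

Summing over $i$ gives $N_{t+1}-N_t=G+V$, where $V=\sum_iV_i$. By (13), $G$ is conditionally a centered normal with standard deviation $\gamma\le\sqrt\delta\,I(N_t)$. By Cauchy–Schwarz and $\mathbb E\sum_i\alpha_{t,i}=1$, the unconditional second moment satisfies $\mathbb EV^2\le M\delta^2$.

**Accumulating the errors.** We may assume $T\ge256$ by enlarging $C_0$. Put $\epsilon=T^{-1/4}\le1/4$ and $\nu=2\ln(1/\epsilon)$. By (12),

$$I(N_t)^2\le\nu\max(|N_t|,2\epsilon)^2.$$

As in the Yamada–Watanabe uniqueness argument, we smooth the absolute value. Let $\psi(x)=|x|$ for $|x|\ge\epsilon$, and $\psi(x)=(x^2+\epsilon^2)/(2\epsilon)$ otherwise. Then $\psi(x)\ge|x|$ and $\psi''=\epsilon^{-1}\mathbf 1_{[-\epsilon,\epsilon]}$ almost everywhere. With $r=(|N_t|-\epsilon)_+$, Taylor's formula gives

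$$\psi(N_{t+1})-\psi(N_t)-\psi'(N_t)(G+V)\le\frac{(|G+V|-r)_+^2}{2\epsilon}\le\frac{(|G|-r)_+^2+V^2}{\epsilon}.$$

We bound the conditional expectation of $(|G|-r)_+^2$ in two cases.

- If $|N_t|\le2\epsilon$, it is at most $\gamma^2\le4\delta\nu\epsilon^2$.
- If $|N_t|>2\epsilon$, then $r\ge|N_t|/2$, so $\gamma^2\le4\delta\nu r^2$. Also $\gamma^2\le\delta$. Since $(|G|-r)_+\le G^2/(4r)$, the expectation is at most $3\gamma^4/(16r^2)\le\delta^2\nu$.

The linear term has mean zero, and so

$$\mathbb E\psi(N_{t+1})-\mathbb E\psi(N_t)\le4\delta\nu\epsilon+\frac{(M+\nu)\delta^2}{\epsilon}.$$

Let $m=\lceil\sqrt T\rceil$ and sum over $0\le t<T-m$. In this range $\sum\delta\le\ln T$ and $\sum\delta^2\le1/m$. Hence

$$\mathbb E|N_{T-m}|\le\frac\epsilon2+4\nu\epsilon\ln T+\frac{M+\nu}{m\epsilon}=O\big(MT^{-1/4}\ln^2T\big).$$

**The last $m$ steps.** The variable $X_{T-m,i}/\sqrt m$ is normal with variance $(T-m)/m$. Bounding its density by its maximum gives

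$$\mathbb E|\alpha_{T,i}-\alpha_{T-m,i}|=2\,\mathbb E\big[\alpha_{T-m,i}(1-\alpha_{T-m,i})\big]\le2\sqrt{\frac{m}{2\pi(T-m)}}\int_{\mathbb R}\Phi(1-\Phi)=O(T^{-1/4}).$$

Summing over $i$, we obtain $\Pr[N_T\ne0]\le\mathbb E|N_T|=O(MT^{-1/4}\ln^2T)$, with an absolute constant. ∎
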